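# Convergence of the Stochastic Recursive Gradient Iterates for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inner loop of SARAH, run indefinitely with a constant learning rate and a single full gradient, on smooth nonconvex finite sums with quadratic growth. Below an asymptotically sharp learning rate threshold, the recursive gradient tends to zero, which proves the premise behind the stopping rule of SARAH+. Under a condition on the component Hessians that can be arranged for any such objective with Lipschitz Hessian, the iterates converge almost surely at a linear rate. No convexity, gradient dominance or Łojasiewicz inequality is needed. The limit is stationary up to a residual that vanishes with the learning rate. We also determine the cost of removing this residual: for $d\ge3$, among all first-order methods whose iterates converge on every smooth function with quadratic growth in $\mathbb R^d$, the best decay exponent of the gradient norm is exactly $2/(d-1)$.

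## 1 Introduction

Consider the problem

$$\min_{w\in\mathbb R^d}\Big\{P(w)=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{1}$$

with smooth, possibly nonconvex components. SARAH [1] computes one full gradient and then updates an estimate $v_t$ of $\nabla P(w_t)$ by sampled gradient differences. Nguyen, Liu, Scheinberg and Takáč [2] showed that one such inner loop reaches $\mathbb E\|\nabla P\|^2\le\epsilon$, at a randomly selected iterate, with $O(n+L^2/\epsilon^2)$ component gradients. Restarts improve this to $O(n+\sqrt nL/\epsilon)$ [3, 4], which is optimal [5].

These bounds do not say whether the inner loop converges. For convex components and strongly convex $P$, the quantity $\mathbb E\|v_t\|^2$ decays geometrically [1], although the limit of the iterates need not be the minimizer [7]. This decay motivates SARAH+, which ends the loop when $\|v_t\|$ becomes small. In [2] the same rule is applied to neural networks with weight decay, on the explicit but unproved premise that the decay survives without convexity.

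There is reason to doubt that the iterates converge. With a full batch the inner loop is gradient descent (GD), and bounded descent trajectories of smooth functions can fail to converge [8]. General convergence theorems therefore assume a Kurdyka–Łojasiewicz (KL) inequality, both for GD [8, 9] and for restarted SARAH estimators [10]. They give a linear rate only for KL exponent at most $1/2$.

We show that the sampling noise of the inner loop replaces the KL inequality. Table 1 compares the results.

**Table 1:** Convergence of the iterates.

| Method | Condition on $P$ | Do the iterates converge? |
|---|---|---|
| GD, restarted SARAH [8–10] | KL inequality | Yes, at a rate set by the KL exponent |
| Inner loop [1] | Strongly convex, with convex $f_i$ | Yes, linearly |
| Inner loop [2] | Bounded below | Not addressed |
| **Inner loop, coupled components (Theorem 3)** | Quadratic growth | **Yes, linearly** |
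| **Any method with gradient rate $t^{-c}$, $c>\frac2{d-1}$ (Theorem 4)** | Quadratic growth | **Not in general** |

**Our contributions.**

- We prove that $v_t\to0$ below an explicit learning rate threshold. For single samples, the threshold is asymptotically exact for ill-conditioned problems.
- If no direction is flat for all components at once, then $\sum_t\|v_t\|^p<\infty$ almost surely for every $p>0$. In particular, the trajectory has finite length.
- If the component Hessians are coupled, the convergence is almost surely linear, however degenerate $P$ may be.
- No algorithm can combine convergent iterates with a dimension-free polynomial rate of decay for the gradient. The optimal exponent is $2/(d-1)$. On one family of instances, the inner loop converges linearly while the iterates of GD, SVRG [6] and restarted SARAH all fail to converge.

The analysis uses moment Lyapunov exponents [11], invariant norms [12], quasi-multiplicativity of irreducible matrix products [13], and Le Page's contraction theorem [14]. Lyapunov exponents were used in [15] to decide the stability of interpolating minima under SGD. Here the limit is not known in advance, and the main difficulty is the case of exponent zero. Theorem 4 builds on hidden-path lower bounds [16, 17] and on trapping algorithms [18, 19], which concern a fixed accuracy. Asymptotic lower bounds without a convergence requirement are studied in [20].

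## 2 Stochastic Recursive Gradient Algorithm

For a mini-batch $I$ of size $b$, write $f_I=\frac1b\sum_{i\in I}f_i$. Figure 1 is the inner loop of [2] with no bound on its length.

> **Figure 1: SARAH-IN$(w_0,\eta,b)$**
>
> Set $v_0=\nabla P(w_0)$. For $t=0,1,2,\dots$:
>
> 1. Set $w_{t+1}=w_t-\eta v_t$.
> 2. Draw a fresh uniformly random subset $I_{t+1}\subseteq\{1,\dots,n\}$ of size $b$.
> 3. Set $v_{t+1}=v_t+\nabla f_{I_{t+1}}(w_{t+1})-\nabla f_{I_{t+1}}(w_t)$.

By SARAH+ we mean the method that stops this loop at the first time $T$ with $\|v_T\|^2\le\gamma\|v_0\|^2$ and restarts from $w_T$. We assume $v_0\ne0$, since otherwise nothing moves.

Let $\mathcal F_t=\sigma(I_1,\dots,I_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Both $v_t$ and $w_{t+1}$ are $\mathcal F_t$-measurable. By the proofs of Lemmas 2 and 3 in [2], the error $e_t=v_t-\nabla P(w_t)$ is a martingale, and for $L$-smooth components

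$$\mathbb E_t\|e_{t+1}-e_t\|^2\le\beta L^2\eta^2\|v_t\|^2,\qquad\beta=\frac{n-b}{b(n-1)}.\tag{2}$$

For $C^2$ components, the recursion is also a matrix product. With $A_I(w)=\mathrm{Id}-\eta\nabla^2f_I(w)$,

$$v_{t+1}=\tilde A_{t,I_{t+1}}v_t,\qquad\tilde A_{t,I}=\int_0^1A_I\big(w_t+s(w_{t+1}-w_t)\big)\,ds.\tag{3}$$

The matrices $\tilde A_{t,I}$ are symmetric and $\mathcal F_t$-measurable, with spectrum in $[1-\eta L,1+\eta L]$.

## 3 Convergence Analysis

We first show that $v_t\to0$, then that the trajectory has finite length, and finally that the rate is linear. The proofs are in the supplementary material.

**Assumption 1 ($L$-smooth).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (quadratic growth).** There are $\lambda>0$, $\bar w$ and $P_{\rm low}$ such that $P(w)\ge P_{\rm low}+\frac\lambda2\|w-\bar w\|^2$ for all $w$.

Assumption 2 only restricts $P$ at infinity. It holds for any nonnegative loss with weight decay $\lambda$. Put

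$$\Delta=P(w_0)-P_{\rm low},\qquad\eta_*=\frac{2}{L+\beta L^2/\lambda}.$$

Each step is an exact gradient step on the tilted function $P+\langle e_t,\cdot\rangle$. This suggests the following potential.

**Lemma 1.** Under Assumptions 1 and 2, let $V_t=P(w_t)-P_{\rm low}+\langle e_t,w_t-\bar w\rangle+\|e_t\|^2/(2\lambda)$. Then

$$V_t\ge\tfrac\lambda2\|w_t-\bar w+e_t/\lambda\|^2,\qquad\mathbb E_tV_{t+1}\le V_t-\eta(1-\eta/\eta_*)\|v_t\|^2.$$

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\eta<\eta_*$. Almost surely, $(w_t)$ is bounded, $v_t\to0$, and $\nabla P(w_t)$ converges. Moreover,

$$\sum_{t\ge0}\mathbb E\|v_t\|^2\le\frac{\Delta}{\eta(1-\eta/\eta_*)},\qquad\mathbb E\big\|\lim_t\nabla P(w_t)\big\|^2\le\frac{\beta L^2\eta\Delta}{1-\eta/\eta_*}.$$

Square-summable steps still allow an infinitely long trajectory. To exclude it, we need conditions on the components.

**Assumption 3 (no common flat direction).** We have $b<n$, every $f_i$ is $C^2$, and $\bigcap_i\ker\nabla^2f_i(w)=\{0\}$ for every $w$.

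**Assumption 4 (coupled Hessians).** Every $\nabla^2f_i$ is Lipschitz. At every $w$, no subspace other than $\{0\}$ and $\mathbb R^d$ is invariant under all the $\nabla^2f_i(w)$, and the smallest eigenvalue of $\nabla^2f_I(w)$ is simple for some mini-batch $I$.

**Remark 1.** Apart from smoothness, these conditions concern how $P$ is split, and not the shape of $P$. The kernel condition holds if one component is strongly convex, for example if the regularizer is a separate component.

For $b=1$, all the algebraic conditions can be enforced by appending three quadratics with Hessians $D$, $J$ and $-D-J$, where $D=\operatorname{diag}(1,\dots,d)/d$ and $J=\mathbf 1\mathbf 1^T/d$. This only multiplies $P$ by $n/(n+3)$. The invariant subspaces of $D$ are coordinate subspaces, and $J$ preserves no proper nonzero one.

To see the mechanism, suppose that $d=1$ and that two components have curvatures $+1$ and $-1$. Then $P$ has zero curvature and GD keeps a constant speed. The inner loop instead multiplies $v_t$ by $1\pm\eta$, and these factors have geometric mean less than one. In general, a nontrivial random product cannot be neutral for two different moments.

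**Lemma 2.** Let $A$ be a random matrix with finitely many values, all symmetric positive definite and with no common nonzero fixed vector. For all but at most $d$ values of $p\in(0,1]$, there is a continuous function $Q$, positively homogeneous of degree $p$, such that

$$\mathbb EQ(Av)-Q(v)\ge\|v\|^p\quad\text{for all }v.$$

The function $Q$ may take both signs, so the lemma covers stable and unstable points together.

**Theorem 2.** Let Assumptions 1–3 hold and let $\eta<\min\{\eta_*,1/L\}$. Almost surely, $\sum_t\|v_t\|^p<\infty$ for every $p>0$. In particular, $(w_t)$ has finite length and converges to a point $w_\infty$.

Let $\chi(w)=\lim_k\frac1k\mathbb E\log\|A_{I_k}(w)\cdots A_{I_1}(w)\|$ be the top Lyapunov exponent at $w$.

**Lemma 3.** Let Assumptions 1, 3 and 4 hold and let $\eta<1/L$. Every point is the center of an open ball $U$ with constants $C_0$ and $\alpha\in(0,1]$ for which the following holds. For each $w\in U$ there is a function $\Phi_w$ on $\mathbb R^d\setminus\{0\}$ such that $|\Phi_w(v)-\log\|v\||\le C_0$ and

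$$\big|\mathbb E_I\Phi_w(B_Iv)-\Phi_w(v)-\chi(w)\big|\le C_0\max_I\|B_I-A_I(w)\|^\alpha\tag{4}$$

for all symmetric $B_I$ with spectrum in $[1-\eta L,1+\eta L]$. Moreover, $\chi$ is $\alpha$-Hölder on $U$.

**Theorem 3.** Let Assumptions 1–4 hold and let $\eta<\min\{\eta_*,1/L\}$. Almost surely,

$$\lim_{t\to\infty}\frac1t\log\|v_t\|=\chi(w_\infty)<0.$$

Hence $w_t\to w_\infty$ at a linear rate.

These results remove the need for a maximum inner loop size in SARAH+.

**Corollary 1.** Let Assumptions 1 and 2 hold and let $\eta\le\eta_*/2$. One loop of SARAH+ satisfies

$$\mathbb ET\le\frac{2\Delta}{\eta\gamma\|v_0\|^2},\qquad\big(\mathbb E\|\nabla P(w_T)\|^2\big)^{1/2}\le\sqrt\gamma\,\|v_0\|+\sqrt{2\beta L^2\eta\Delta}.$$

Under the hypotheses of Theorem 3, $T=O(\log(1/\gamma))$ almost surely as $\gamma\to0$.

The two bounds follow from Theorem 1, since $T\gamma\|v_0\|^2\le\sum_t\|v_t\|^2$ and $\mathbb E\|e_T\|^2\le\mathbb E\|\lim_te_t\|^2$.

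For example, suppose that $P-\min P\le\tau\|\nabla P\|^2$ and that the minimizer is unique. Then Assumption 2 holds with $P_{\rm low}=\min P$ and $\lambda=1/(2\tau)$ [21]. With $b=1$, $\gamma=1/16$ and $\eta=1/(32L^2\tau)$, each loop divides $\mathbb E\|\nabla P\|^2$ by at least four. Thus SARAH+ attains, in expectation, the $O((n+L^2\tau^2)\log(1/\epsilon))$ complexity proved in [2] for a tuned loop size.

## 4 Discussions on the learning rate and the residual

For $b=1$, the threshold is $\eta_*=2\lambda/(L^2+L\lambda)$. It is exact to leading order as $\lambda/L\to0$, even for almost sure convergence.

**Proposition 1.** Let $b=1$, $0<\lambda<L$ and $\frac{2\lambda}{\lambda^2+(L-\lambda)^2}<\eta<\frac1L$. There is a sum of $L$-smooth quadratics with $P(w)=\frac\lambda2\|w\|^2$ on which $\|v_t\|\to\infty$ almost surely from every $w_0\ne0$.

The limit of the inner loop has a residual $\mathbb E\|\nabla P(w_\infty)\|^2=O(\eta)$. One might hope that restarts, or some other method, could remove it and keep the iterates convergent.

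To examine this, consider any randomized algorithm that queries $(P,\nabla P)$ at adaptively chosen points and marks infinitely many of them as its *iterates*. Let $g_t$ be the smallest gradient norm among the iterates within the first $t$ queries.

**Theorem 4.** Let $d\ge3$.

(a) Let $q\ge2$ be an integer and let $c>q/(d-1)$. There is a random $P\in C^q(\mathbb R^d)$ that satisfies Assumption 2 and has bounded derivatives of orders $2,\dots,q$, all with nonrandom constants, such that the following holds. For every algorithm, almost surely, either the iterates do not converge or $\limsup_tt^cg_t=\infty$.

(b) There is a deterministic algorithm that, given the constants in Assumptions 1 and 2, always has convergent iterates. Its latest iterate after $t$ queries has gradient norm $O(t^{-c})$ for every $c<2/(d-1)$.

With $q=2$ the two exponents agree. Without the convergence requirement, GD has exponent $1/2$ in every dimension.

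**Corollary 2.** For $d\ge8$, there is a random sum of four components that satisfies Assumptions 1–4 with $b=1$, so that Theorem 3 applies, and has the following property. Any method that uses boundedly many component evaluations per iterate and guarantees $\sum_t\|\nabla P(w_t)\|^2<\infty$ almost surely has iterates that almost surely do not converge.

To see this, take $q=3$ and $c=1/2$ in Theorem 4(a). Use as components $4P$ and the three quadratics of Remark 1. A component evaluation reveals no more than a query to $P$, and the stated guarantee gives $g_t=O(t^{-1/2})$. The corollary covers GD, SVRG as analyzed in [6], and restarted SARAH as analyzed in [4].

## 5 Conclusion

The linear convergence of the inner loop of SARAH does not depend on convexity. Quadratic growth and coupled component Hessians suffice, and the sampling noise does the work usually assigned to a KL inequality. Requiring both convergent iterates and an exactly stationary limit forces a rate that deteriorates with the dimension.

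Theorems 2 and 3 are asymptotic. We have no uniform bound on $\chi(w_\infty)$, and we do not claim that $w_\infty$ is near a local minimizer.

---

# Supplementary Material

## A Technical Proofs

When $b<n$, the matrices $\nabla^2f_I(w)$ and the matrices $\nabla^2f_i(w)$ have the same linear span. Hence, under Assumption 3, the $A_I(w)$ have no common nonzero fixed vector. Under Assumption 4 they are also *irreducible*: they have no common proper nonzero invariant subspace. A *word* is a finite product of matrices from a given family.

### A.1 Proof of Lemma 1

The first inequality follows from Assumption 2 by completing the square. With $\xi=e_{t+1}-e_t$,

$$V_{t+1}-V_t=P(w_{t+1})-P(w_t)-\eta\langle e_t,v_t\rangle+\langle\xi,\,w_{t+1}-\bar w+e_t/\lambda\rangle+\frac{\|\xi\|^2}{2\lambda}.$$

By smoothness and $v_t=\nabla P(w_t)+e_t$, the first three terms sum to at most $(-\eta+L\eta^2/2)\|v_t\|^2$. The fourth has conditional mean zero. Applying (2) to the last gives the claim. ∎

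### A.2 Proof of Theorem 1

Summing Lemma 1 and using $V_0=\Delta$ gives the first bound, and hence $v_t\to0$ almost surely. By (2), $\sup_t\mathbb E\|e_t\|^2\le\beta L^2\eta^2\sum_t\mathbb E\|v_t\|^2$. So $e_t$ converges almost surely and in $L^2$. Since $\nabla P(w_t)=v_t-e_t$, the second bound follows.

The nonnegative supermartingale $V_t$ is almost surely bounded. The first inequality of Lemma 1 then bounds $w_t$. ∎

### A.3 Proof of Lemma 2

By symmetry of the matrices, $\mathbb R^d$ is an orthogonal sum of at most $d$ irreducible invariant subspaces. If $Q_j$ works on the $j$th one, whose projection is $\Pi_j$, then $\sum_jQ_j(\Pi_jv)$ works on $\mathbb R^d$, because $\sum_j\|\Pi_jv\|^p\ge\|v\|^p$. It therefore suffices to treat the irreducible case, with at most one exceptional $p$.

Let $S_k$ be a product of $k$ independent copies of $A$, and let $m_k=\mathbb E\|S_k\|^p$. By submultiplicativity, $\Lambda(p)=\lim_km_k^{1/k}$ exists and $m_k\ge\Lambda(p)^k$.

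For $v\neq0$, the images of $v$ under words of length less than $d$ span the space. By compactness, $\sum_{j<d}\mathbb E\|BS_jv\|^p\ge c_1\|B\|^p\|v\|^p$ for all matrices $B$ and vectors $v$, with $c_1>0$. Take for $B$ an independent copy of $S_k$, and use $\mathbb E\|S_{k+j}v\|^p\le C\,\mathbb E\|S_kv\|^p$ for $j<d$. This gives $c>0$, independent of $k$, with

$$\mathbb E\|S_kv\|^p\ge c\,m_k\|v\|^p.\tag{5}$$

*Case $\Lambda(p)<1$.* Take $Q(v)=-\sum_{k\ge0}\mathbb E\|S_kv\|^p$.

*Case $\Lambda(p)>1$.* Choose $k$ with $cm_k\ge2$ and take $Q(v)=\sum_{j<k}\mathbb E\|S_jv\|^p$. Then $\mathbb EQ(Av)-Q(v)=\mathbb E\|S_kv\|^p-\|v\|^p\ge\|v\|^p$.

*Case $\Lambda(p)=1$.* We show that $\Lambda(p')<1$ for all $0<p'<p$. This case therefore occurs for at most one $p$.

Applying (5) to the image under $S_l$ of a top singular vector of $S_l$ gives $m_{k+l}\ge cm_km_l$. Iterating gives $cm_k\le\Lambda(p)^k=1$. Thus the functions $v\mapsto\mathbb E\|S_kv\|^p$ lie between $c\|v\|^p$ and $c^{-1}\|v\|^p$, and they are uniformly $p$-Hölder. A subsequence of their Cesàro means converges locally uniformly to a continuous $p$-homogeneous function $N$. It obeys the same bounds and satisfies $\mathbb EN(Av)=N(v)$.

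Suppose that some $v\ne0$ has $N(Sv)=N(v)$ for every word $S$. The orbit of $v$ is then bounded and contains a basis, so all words have uniformly bounded norm. By symmetry, every value of $A$ has norm at most one. A positive definite contraction preserves the norm of a vector only if it fixes that vector. Hence $\max_{\|u\|=1}\mathbb E\|Au\|^p<1$, which contradicts (5) and $m_k\ge1$.

Put $\kappa=p'/p$. By Jensen's inequality, $\mathbb EN(S_kv)^\kappa$ is nonincreasing in $k$. By the preceding paragraph, it is eventually strictly less than $N(v)^\kappa$ for each $v\ne0$. Compactness of the sphere gives a single $k$ and $\theta<1$ with $\mathbb EN(S_kv)^\kappa\le\theta N(v)^\kappa$ for all $v$. Iterating and summing over a basis gives $\Lambda(p')<1$. ∎

### A.4 Proof of Theorem 2

Fix $p_0\in(0,1]$ and $z\in\mathbb R^d$. Apply Lemma 2 to $A_I(z)$ with some $p\le p_0$. By (3), continuity and homogeneity, there is $\delta>0$ such that

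$$\mathbb E_tQ(v_{t+1})-Q(v_t)\ge\tfrac12\|v_t\|^p\quad\text{whenever }w_t,w_{t+1}\in B(z,3\delta).\tag{6}$$

Fix $0<r\le\delta/\eta$ and an integer $t_0$. Let $T_1$ be the first $t\ge t_0$ with $w_t\in B(z,\delta)$ and $\|v_t\|\le r$. Let $T_2$ be the first later time with $w_t\notin B(z,2\delta)$ or $\|v_t\|>r$.

Inequality (6) applies for $T_1\le t<T_2$, and $\|v_t\|\le2r$ for $T_1\le t\le T_2$. Since $|Q(v)|\le C\|v\|^p$, optional stopping gives

$$\mathbb E\sum_{T_1\le t<T_2}\|v_t\|^p\le C'r^p,\qquad\text{and hence}\qquad\mathbb E\sum_{T_1\le t<T_2}\|v_t\|\le C'r.\tag{7}$$

Here $C'$ does not depend on $r$ or $t_0$.

Let $E$ be the event that $w_t\in B(z,\delta)$ infinitely often and $\sum_t\|v_t\|^p=\infty$. On $E\cap\{\sup_{t\ge t_0}\|v_t\|\le r\}$, the time $T_1$ is finite. By (7), so is $T_2$, almost surely. The trajectory must then travel at least $\delta$ between these times. Markov's inequality yields

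$$\Pr(E)\le\Pr\Big(\sup_{t\ge t_0}\|v_t\|>r\Big)+\frac{C'\eta r}{\delta}.$$

Let $t_0\to\infty$, using Theorem 1, and then let $r\to0$. This shows $\Pr(E)=0$.

Countably many of the open balls $B(z,\delta)$ cover $\mathbb R^d$, and a bounded sequence visits one of them infinitely often. Hence $\sum_t\|v_t\|^{p_0}<\infty$ almost surely. Taking $p_0=1,\frac12,\frac13,\dots$ finishes the proof. ∎

### A.5 Proof of Lemma 3

For $d=1$, take $\Phi_w(v)=\log|v|$. For $d\ge2$, let $\vartheta(u,v)=\|u\wedge v\|/(\|u\|\|v\|)$. We use the following theorem of Le Page [14, Part A, Proposition V.2.3].

> Consider a finitely supported law on invertible matrices. Suppose that its support preserves no nonempty finite union of proper nonzero subspaces, and that some sequence of normalized words tends to a matrix of rank one. Then there are $\alpha\in(0,1]$ and $k$ such that the product $S_k$ of $k$ independent samples satisfies $\mathbb E\,\vartheta(S_ku,S_kv)^\alpha\le\frac14\vartheta(u,v)^\alpha$ for all $u,v\ne0$.

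We check the hypotheses for $A_I(z)$ at the given point $z$. If a finite union were preserved, each $A_I(z)$ would permute its members of largest dimension. Some power of $A_I(z)$ would then preserve each such member. A positive definite matrix is a polynomial in any of its positive powers, so this contradicts irreducibility. Also, some $A_I(z)$ has a simple top eigenvalue, so its normalized powers tend to rank one.

The ratio $\vartheta(Su,Sv)/\vartheta(u,v)$ is continuous in the invertible matrix $S$, uniformly in $u,v$. So the conclusion holds with $\frac12$ in place of $\frac14$ for all $w$ in a ball $U$ around $z$.

For $w\in U$, define the following function and operator on projective space:

$$h(v)=\mathbb E_I\log\frac{\|A_I(w)v\|}{\|v\|},\qquad K\phi(v)=\mathbb E_I\phi(A_I(w)v).$$

The function $h$ is Lipschitz for $\vartheta$. Hence the $\alpha$-Hölder seminorm of $K^jh$ is at most $C2^{-j/k}$, uniformly in $w$. The intervals $[\min K^jh,\max K^jh]$ are nested and shrink to a number $\ell$. Therefore $\phi=\sum_{j\ge0}(K^jh-\ell)$ has uniformly bounded Hölder norm and solves $\phi-K\phi=h-\ell$.

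Set $\Phi_w(v)=\log\|v\|+\phi(v)$. Then $\mathbb E_I\Phi_w(A_I(w)v)=\Phi_w(v)+\ell$. By the strong law for martingales with bounded increments, products $S_j$ of independent copies of $A_I(w)$ satisfy $\frac1j\log\|S_jv\|\to\ell$ almost surely for each $v\ne0$. Applying this to a basis gives $\ell=\chi(w)$.

Replacing $A_I(w)$ by $B_I$ changes the logarithm of the norm and the direction of the image by $O(\|B_I-A_I(w)\|)$. This proves (4). Finally, iterating (4) with $B_I=A_I(w')$ gives $|\chi(w')-\chi(w)|\le C\|w'-w\|^\alpha$. ∎

### A.6 Proof of Theorem 3

By (3), $v_t\neq0$ for all $t$.

*Step 1: the rate equals $\chi(w_\infty)$.* Take a ball $U$ from Lemma 3 and a point $w$ in a countable dense subset of $U$. The process $\Phi_w(v_t)$ has bounded increments. By (4) and the martingale strong law, almost surely

$$\limsup_t\Big|\tfrac1t\log\|v_t\|-\chi(w)\Big|\le C\|w-w_\infty\|^\alpha.$$

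Cover $\mathbb R^d$ by countably many such balls and let $w\to w_\infty$. This proves the stated limit. Since $v_t\to0$, we have $\chi(w_\infty)\le0$. It remains to exclude equality.

*Step 2: fluctuations near a neutral point.* Fix $z$ with $\chi(z)=0$, and take $U,C_0,\alpha$ from Lemma 3. Some $A_{I^*}(z)$ has norm greater than one. Otherwise, as in A.3, we would have $\max_{\|u\|=1}\mathbb E_I\log\|A_I(z)u\|<0$, and so $\chi(z)<0$.

By irreducibility and compactness, each unit vector is mapped by some word of length less than $d$ to a vector whose component along a top eigenvector of $A_{I^*}(z)$ is bounded away from zero. Follow this word by repetitions of $A_{I^*}(z)$. We obtain an integer $k$ such that every vector is stretched by at least $2e^{2C_0+1}$ by some word of length $k$.

Shrink $U$ so that the stretch remains at least $e^{2C_0+1}$ when each factor $A_I(z)$ is replaced by any average of $A_I(w)$ over $w\in U$. Let $U'$ be the concentric ball of half the radius. The zero set of $\chi$ is covered by countably many such $U'$. It therefore suffices to show that

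$$Z=\{w_\infty\in U',\ \chi(w_\infty)=0\}$$

is a null event.

*Step 3: last visits.* Fix a small $r_0>0$. For each $t$, write $r=\|v_t\|$ and let $E_t$ be the event that

- (i) $w_t\in U'$, $r\le r_0$ and $|\chi(w_t)|\le r^{\alpha/2}$;
- (ii) $\|v_s\|\le r$ and $\|w_s-w_t\|\le\sqrt r$ for all $s\ge t$.

Since $v_t\to0$, infinitely many $t$ satisfy $\|v_t\|=\sup_{s\ge t}\|v_s\|$. Along these times, Theorem 2 gives

$$\sup_{s\ge t}\|w_s-w_t\|\le\eta\sqrt r\sum_{s\ge t}\|v_s\|^{1/2}=o(\sqrt r).$$

As $\chi$ is Hölder, infinitely many $E_t$ occur almost surely on $Z$.

*Step 4: last visits are unlikely.* Condition on $\mathcal F_t$ and suppose that (i) holds. Put

$$Y_j=\Phi_{w_t}(v_{t+jk})-\Phi_{w_t}(v_t).$$

Let $J$ be the first $j$ with $\|v_{t+jk}\|>r$ or $\|w_{t+jk}-w_t\|>\sqrt r$. If $r_0$ is small and $j<J$, the next $k$ iterates lie in $B(w_t,2\sqrt r)\subset U$, whatever batches are drawn. Conditionally on $\mathcal F_{t+jk}$, the increment $D=Y_{j+1}-Y_j$ therefore satisfies

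$$|D|\le C_1,\qquad|\mathbb ED|\le C_1r^{\alpha/2},\qquad\mathbb ED^2\ge c_1:=\tbinom nb^{-k}.$$

The second bound follows from (4) and (i). The third holds because the word from Step 2 gives $D\ge1$. After enlarging $C_1$, we also have $Y_j\le C_1$ for $j\le J$.

Let $\theta=4C_1r^{\alpha/2}/c_1$, and take $r_0$ so small that $\theta C_1\le1$. Since $e^x\ge1+x+x^2/4$ on $[-1,1]$, the process $e^{\theta Y_{j\wedge J}}$ is a bounded submartingale. On $\{J=\infty\}$ it tends to zero, because $v_s\to0$. Hence $1\le e^{\theta C_1}\Pr(J<\infty\mid\mathcal F_t)$. Since $E_t$ implies $J=\infty$,

$$\Pr(E_t\mid\mathcal F_t)\le\theta C_1=C_2\|v_t\|^{\alpha/2}.$$

The final bound is trivial when (i) fails. For any $R$, it follows that

$$\mathbb E\sum_t\mathbf 1_{E_t}\,\mathbf 1\Big\{\sum_{s\le t}\|v_s\|^{\alpha/2}\le R\Big\}\le C_2R.$$

By Theorem 2, $\sum_s\|v_s\|^{\alpha/2}<\infty$ almost surely. So only finitely many $E_t$ occur, and $Z$ is null by Step 3. Finally, $\|w_t-w_\infty\|\le\eta\sum_{s\ge t}\|v_s\|$. ∎

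### A.7 Proof of Proposition 1

Take real symmetric matrices $\Gamma_1,\dots,\Gamma_N$ that anticommute and satisfy $\Gamma_j^2=\mathrm{Id}$. For example, take $\Gamma_j=Z^{\otimes(j-1)}\otimes X\otimes\mathrm{Id}_2^{\otimes(N-j)}$, with $X,Z$ the real Pauli matrices. Let $\delta=L-\lambda$, and use the $2N$ quadratic forms with Hessians $\lambda\,\mathrm{Id}\pm\delta\Gamma_j$.

For a unit vector $u$, put $s_j=\langle u,\Gamma_ju\rangle$. Since $(\sum_js_j\Gamma_j)^2=\|s\|^2\mathrm{Id}$, we have $\|s\|^2=\langle u,\sum_js_j\Gamma_ju\rangle\le\|s\|$. Thus $\|s\|\le1$.

The hypotheses give $m:=(1-\eta\lambda)^2+\eta^2\delta^2>1$ and $a:=2\eta\delta(1-\eta\lambda)/m\in(0,1)$. One step multiplies $\|u\|^2$ by $m(1\mp as_j)$. By concavity, the mean logarithm of this factor satisfies

$$\log m+\frac1{2N}\sum_j\log(1-a^2s_j^2)\ge\log m+\frac{\log(1-a^2)}{2N}.$$

This is positive for large $N$. The martingale strong law completes the proof. ∎

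### A.8 Proof of Theorem 4(a)

We build nested valleys that slope in alternating directions, each hidden in the floor of the previous one.

*Construction.* Write $w=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix $\nu>1/(d-1)$ and $c'$ with $q\nu<c'<c$. We use three fixed smooth functions.

- The step $\sigma$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\sigma'(u)\propto e^{-1/(u(1-u))}$ in between. Thus $\sigma\le\sigma'$ on $[0,\frac12]$.
- The confining term is $G(x,y)=\kappa(|x|-4)+\kappa(\|y\|-1)$, where $\kappa(s)=s^2\sigma(s)$.
- The slope $a$ is nonincreasing, constant on $(-\infty,-6]$ and zero on $[2,\infty)$, with $a'\le-1$ on $[-5,1]$.

Valley $k$ has an axis $\psi_k(x)$, an inner radius $r_k$ and an outer radius $R_k(x)$. Put

$$\rho_k=\|y-\psi_k(x)\|,\qquad u_k=\frac{\rho_k-r_k}{R_k-r_k},\qquad F_k=\{\rho_k\le r_k\},\qquad T_k=\{\rho_k<R_k\}.$$

Start with $\psi_0=0$, $r_0=1$ and $T_0=\mathbb R^d$. Step $k$ uses an integer $t_k$ with $t_k^{-\nu}\le\frac14$ and a number $0<\epsilon_k\le t_k^{-c'}$. We describe and analyze even $k$. For odd $k$, replace $x$ by $-x$ in the newly defined functions.

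1. Set $a_k(x)=t_k^{-c'}a(x)+\epsilon_k(2-e^{-(x-3)^2})$.
2. Set $r_{k+1}=r_kt_k^{-\nu}$. Choose a smooth $R_{k+1}$ with values in $[2r_{k+1},\frac32r_k]$, equal to $2r_{k+1}$ for $|x-3|\ge\frac12$ and to $\frac32r_k$ at $x=3$.
3. Let $Y_0=0$, and draw $Y_1,\dots,Y_{t_k}$ independently and uniformly from the ball of radius $r_k/2$ in $\mathbb R^{d-1}$. Let $x_j=\frac52-\frac j{2t_k}$.
4. Define $\omega_k(x_j)=Y_j$. Interpolate between consecutive nodes by convex combinations with weight $\sigma$, and extend by constants outside $[2,\frac52]$. Set $\psi_{k+1}=\psi_k+\omega_k$.

These choices give $F_{k+1}\subset F_k$, $T_{k+1}\subset T_k$ and $\{u_{k+1}\le\frac12\}\subset F_k$. The tube $T_{k+1}$ leaves $F_k$ only where $|x-3|<\frac12$, and there the two axes coincide. Define

$$P_0=G+a_0,\qquad P_{k+1}=P_k-(a_k-a_{k+1})\big(1-\sigma(u_{k+1})\big).$$

The parameters are nonrandom and are chosen in the order $t_0,\epsilon_0,t_1,\epsilon_1,\dots$. Below, $c_k\le1$ and $C_k$ are positive constants that depend only on parameters chosen before $t_k$. They can be taken nonrandom, because the random vectors range over compact sets.

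*Smoothness.* Split $P_{k+1}-P_k$ into three terms.

- The term containing $t_k^{-c'}a$ is supported in $\{x\le2\}$, where $\omega_k$ and $R_{k+1}$ are constant. Its $C^q$ norm is at most $C_kt_k^{q\nu-c'}$, which is below $2^{-k}$ for large $t_k$.
- The term containing $\epsilon_k$ has norm below $2^{-k}$ for small $\epsilon_k$.
- The term containing $a_{k+1}$ has norm below $2^{-k}$ for large $t_{k+1}$. For large $t_{k+1}$ we also have $a_{k+1}\le a_k/2$ and $\|a_{k+1}\|_{C^1}\le1$.

Thus $P=\lim_kP_k$ exists and $P-G$ is bounded in $C^q$. By telescoping, $P\ge G$, which gives Assumption 2. Outside $T_{k+1}$, the values and gradients of $P$ and $P_k$ agree.

*Critical points.* We claim that

- $P_k=G+a_k$ on $F_k$;
- the radial derivative $\partial_{\rho_k}P_k$ is nonnegative on $T_k$;
- all critical points of $P_k$ lie in $F_k\cap\{(-1)^kx=3\}$.

These hold for $k=0$. For $k\ge1$, the first follows from $F_k\subset F_{k-1}$. On $T_k$ we have $\partial_{\rho_k}P_{k-1}\ge0$: either the point is in $F_{k-1}$, where $P_{k-1}$ does not depend on $y$, or the axes coincide. Hence

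$$\partial_{\rho_k}P_k\ge c_k\sigma'(u_k)\quad\text{on }T_k.\tag{8}$$

This proves the second claim and excludes critical points in $T_k\setminus F_k$. The critical points of $P_{k-1}$ have $u_k\le\frac23$, so $P_k$ has none outside $T_k$. On $F_k$, the derivative $\partial_x(G+a_k)$ vanishes only at $(-1)^kx=3$. The claim follows.

*Gradient bound.* For $k\ge1$ we show that

$$\|\nabla P_k\|\ge c_kt_k^{-c'}\quad\text{on }\{(-1)^kx\le1\}.\tag{9}$$

On $\{u_k\ge\frac34\}$, the gradient of $P_{k-1}$ is nonzero and grows at infinity, so its norm is bounded below. Also, $\|\nabla P_k-\nabla P_{k-1}\|\le C_k(1-\sigma(u_k)+\sigma'(u_k))$. Hence $\|\nabla P_k\|\ge c_k$ when $u_k\ge1-\delta_k$, for some $\delta_k>0$ independent of $t_k$.

For $\frac12\le u_k\le1-\delta_k$, the same conclusion follows from (8).

For $u_k\le\frac12$, we have $P_k=G+a_k+(a_{k-1}-a_k)\sigma(u_k)$. Using $\sigma\le\sigma'$ and (8),

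$$|\partial_x(G+a_k)|\le|\partial_xP_k|+C_k\sigma'(u_k)\le C_k'\|\nabla P_k\|.$$

The left side is at least $t_k^{-c'}$ when $(-1)^kx\le1$. This proves (9). We take $t_k\ge k$ large enough that $c_kt_k^{-c'}\ge kt_k^{-c}$.

*Hiding.* Fix $k$, say even. Condition on the algorithm's randomness and on the random vectors of all other steps. Consider a modified run in which query $i\le t_k$ is answered using $P_k$ if $x\le x_i$, and using $P$ otherwise.

An answer at $x>x_i$ involves only $Y_1,\dots,Y_i$. So query $i$ of the modified run is a function of $Y_1,\dots,Y_{i-1}$. The true and modified runs agree until some query $i$ with $x\le x_i$ lands in $T_{k+1}$.

For such $x$, the vector $\omega_k(x)$ is a convex combination of at most two of the $Y_j$ with $j\ge i$. One of them has weight at least $\frac12$. Given the other, it must fall in a ball of radius at most $4r_{k+1}$ for the query to land in $T_{k+1}$. This has probability at most $(8t_k^{-\nu})^{d-1}$. By a union bound, the failure probability is at most $8^{d-1}t_k^{1-\nu(d-1)}$, which is below $2^{-k}$ for large $t_k$.

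By Borel–Cantelli and (9), the following holds almost surely for all large $k$. Each of the first $t_k$ queries with $(-1)^kx\le1$ has $\|\nabla P\|\ge kt_k^{-c}$. In particular, no query is a critical point.

If the iterates converge, all but finitely many lie in $\{x\le1\}$, or all but finitely many lie in $\{x\ge-1\}$. The exceptions have nonzero gradients, and $kt_k^{-c}\to0$. Hence $t_k^cg_{t_k}\ge k$ for all large $k$ of one parity. ∎

### A.9 Proof of Theorem 4(b)

*Search on a section.* Let $H$ be a $(d-1)$-dimensional box. Subdivide it dyadically into closed cells, ordered lexicographically along the subdivision tree. Given $\varepsilon$, use the first depth at which the cell diameter $h$ satisfies $2Lh^2\le\varepsilon$.

For each cell $C$, let $\ell_C$ be the minimum over $C$ of the linearization of $P$ at its center. Then $|\ell_C-\min_CP|\le Lh^2/2$. Take the first cell with $\ell_C\le\min_{C'}\ell_{C'}+Lh^2$, and let $\hat z$ minimize its linearization. This costs $O(\varepsilon^{-(d-1)/2})$ queries and gives $P(\hat z)\le\min_HP+\varepsilon$.

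Every cell containing a minimizer of $P|_H$ passes the test. A fixed cell containing none has no passing subcell once $\varepsilon$ is small. So, at each fixed depth, $\hat z$ eventually stays in the first cell that contains a minimizer. Hence $\hat z$ converges as $\varepsilon\to0$.

*Algorithm.* Maintain a box $B$, a point $z\in B$ and a margin $\mu$ with $P\ge P(z)+\mu$ on $\partial B$. Assumption 2 provides an initial cube with $z=\bar w$ and $\mu=1$.

At stage $j\ge1$, let $\mu_j=2^{-j}$ and reset $\mu=2\mu_j$. Let $N_j=O(j)$ be a positive bound on the number of bisections of a longest side needed to bring the initial diameter below $\mu_j$. Set $\varepsilon=\mu_j/N_j$. While $\operatorname{diam}B>\mu_j$, compute $\hat z$ on the section $H$ that bisects a longest side, chosen by a fixed rule, and proceed as follows.

1. If $P(\hat z)\ge P(z)+\mu$, keep the half of $B$ containing $z$ and decrease $\mu$ by $\varepsilon$.
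2. Otherwise, run GD with step $1/L$ from $\hat z$. Its polygonal path stays in $B$, since its values remain below $\min_{\partial B}P$. Stop at the first of the following events.
   - The value has dropped by at least $3\mu_j$. Take the current point as $z$ and keep the half containing it. The margin remains valid.
   - The drop is smaller and $\|\nabla P\|\le j\mu_j$. Mark the current point as the iterate and end the stage.

If $\operatorname{diam}B\le\mu_j$, mark $z$ and end the stage. In this case $B$ contains an interior minimizer of $P|_B$, so $\|\nabla P(z)\|\le L\mu_j$.

*Analysis.* A stage makes at most $N_j$ bisections. It therefore ends with $\mu\ge\mu_j=2\mu_{j+1}$, and the next reset is valid.

Each GD step lowers $P$ by at least $j^2\mu_j^2/(2L)$, so each GD run takes $O(1/\mu_j)$ steps. Since $d\ge3$, stage $j$ costs $2^{j(d-1)/2}j^{O(1)}$ queries. Its iterate has gradient norm at most $(L+j)2^{-j}$. This gives the stated rate.

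If $B$ is halved infinitely often, the iterates lie in nested boxes that shrink to a point. Otherwise $B$ and $H$ are eventually fixed, and the points $\hat z$ converge. Each GD step lowers $P$ by at least $j\mu_j/2$ times its length, so the iterate of stage $j$ is within $6/j$ of $\hat z$. In both cases the iterates converge. ∎
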